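# A Separation between Actor Regularization and Critic Regularization in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline RL methods commonly keep the learned policy near the behavioral policy in one of two ways. Actor regularization restrains the policy at each state and trains an ordinary critic. Critic regularization lowers the critic's values, so that Bellman backups carry the penalty to earlier states. The two often perform alike, and critic regularization is known to reduce to one-step RL in a special case. We prove that they are statistically different. Consider the task of coming within $\varepsilon$ of every policy that overrules the behavioral policy at most $K$ times on average. Conservative Q-learning (CQL) needs $\exp(\Theta(K/\varepsilon))$ episodes, and no algorithm has a smaller order of exponent. The best possible actor regularizer needs $\exp(\Theta(K^2\varepsilon^{-2}\log(1/\varepsilon)))$ episodes. The lower bound covers every rule that turns behavioral probabilities and Q-values into a policy, with no convexity or continuity assumption, and an explicit regularizer attains it. We also show that early-stopped policy iteration matches CQL.

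## 1 Introduction

An offline reinforcement learning (RL) algorithm must improve on the policy that collected its data without exploiting errors in its own value estimates. Most practical algorithms do this by discouraging departures from the behavioral policy. They differ in where the discouragement is applied.

*Actor regularization* methods choose, at each state, a distribution that has high Q-value and is close to the behavioral policy. Their critic estimates the ordinary return of the resulting policy (Wu et al., 2019; Nair et al., 2020; Fujimoto & Gu, 2021). *Critic regularization* methods put the penalty into the Q-values (Kumar et al., 2020). The usual argument for the second design is that a state is charged for all the departures that will follow it.

It has not been clear whether this matters. Eysenbach et al. (2023) proved that a cross-entropy form of critic regularization, with coefficient 1, gives the same actor objective as one-step RL. They left open whether one should regularize the actor or the critic, and their analysis excludes multi-step methods that regularize only the actor. It remained possible that a well-designed actor regularizer provides everything that critic regularization does.

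In this paper, we show that no actor regularizer does, and we determine the size of the gap. The key idea is to ask what limits the number of departures in an episode. To compete with policies that depart $K$ times, a method must act on advantages as small as $\Delta\approx\varepsilon/K$. A regularized critic subtracts about $\Delta$ for each departure. Since returns are bounded, it stops after about $1/\Delta$ of them. An unregularized critic subtracts nothing, so its prediction of the total return is a martingale along the learned policy's episodes. A martingale with steps of size $\Delta$ can stay bounded for $1/\Delta^2$ steps. The actor can therefore be led quadratically farther from the data.

Our main result turns this observation into matching upper and lower bounds. For any actor regularizer, the required number of episodes is superpolynomial in the number that CQL requires. Table 1 states the results as rates.

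| Method | Worst-case regret |
|---|---|
| Best possible algorithm | $\Theta(1/\log n)$ |
| Critic regularization (CQL) | $\Theta(1/\log n)$ |
| Early-stopped policy iteration | $\Theta(1/\log n)$ |
| **Best possible actor regularizer** | $\Theta\big(\sqrt{\log\log n/\log n}\big)$ |
| KL actor regularizer | $\Omega(1/\log\log n)$ |
| $\chi^2$ actor regularizer (CQL's actor with an unregularized critic) | $\Omega(1)$ |

*Table 1. Regret with $n$ episodes, for fixed $K$ and MDPs of size $S$, where $(\log n)^4\le S\le n^{1/20}$.*

## 2 Related Work

The closest comparisons of the two designs are empirical or concern their objectives. Wu et al. (2019) call them "policy regularization" and "value penalty," and find the latter slightly better on benchmarks. Tang & Munos (2025) observe that a per-token KL loss gives only part of the gradient of the sequence-level KL divergence. Eysenbach et al. (2023) connect critic regularization to one-step RL (Brandfonbrener et al., 2021). We know of no earlier lower bound for actor regularization as a class.

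Kumar et al. (2020) showed that the CQL critic subtracts a $\chi^2$ penalty, and Xu et al. (2023) derived the associated truncated linear policies. We use both facts. Liu et al. (2026) analyze a Bellman-residual form of CQL with function approximation. Buckman et al. (2021) compare behavior-based penalties with uncertainty-based ones, placing both in the critic. Huang et al. (2024) show that $\chi^2$ regularization can succeed where KL regularization fails. These works study which penalty to use, while we study where to apply it.

Pessimistic algorithms have polynomial rates against policies whose state-action density ratios are bounded (Rashidinejad et al., 2021). Our comparison policies need only be close to the behavioral policy on average. Their density ratios can be exponentially large, which is why every rate in Table 1 is logarithmic. The benchmark rate $1/\log n$ follows from standard change-of-measure arguments. Our main contribution is the rate for actor regularization.

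Early stopping is a third form of regularization. Müller & Cayci (2024) show that the continuous-time natural policy gradient follows the path of KL-regularized optima. Our early-stopping result is a finite-step, horizon-free counterpart, proved with the KL potential argument of Agarwal et al. (2021).

## 3 Preliminaries

We first define the learning problem and then the two families of methods.

### 3.1 Notation

We consider finite episodic MDPs with a fixed initial state $s_1$ and rewards $r(s,a,s')$. No state can be visited twice, as is the case when time is part of the state. The rewards along any path of positive-probability transitions, wherever it starts or stops, sum to a number in $[-1,1]$. We write $J(\pi)$, $V^\pi$ and $Q^\pi$ for expected returns, and $A^\pi=Q^\pi-V^\pi$.

The behavioral policy $\beta$ is known and is positive on every available action. The dataset consists of $n$ independent episodes of $\beta$. Let $\mathcal M(S)$ be the set of such problems with at most $S$ states and at most $S$ actions per state.

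For a policy $\pi$, let $w_\pi=\pi/\beta$ and $\chi^2_\pi(s)=\mathbb E_{\pi(a\mid s)}[w_\pi(s,a)]-1$. Define

$$
\mathrm{KL}(\pi)=\mathbb E_\pi\sum_h\log w_\pi(s_h,a_h),\qquad
D(\pi)=\mathbb E_\pi\sum_h\Big(\max_a w_\pi(s_h,a)-1\Big).
$$

Then $\mathrm{KL}(\pi)\le\mathbb E_\pi\sum_h\chi^2_\pi(s_h)\le D(\pi)$. If $\pi$ is implemented by rejection sampling from $\beta$ at each state, $D(\pi)$ is the expected number of rejected actions in an episode.

For an integer $K\ge1$, the *regret* of an output policy $\pi$ is

$$
\Big(\max_{\pi^*:\,D(\pi^*)\le K}J(\pi^*)-J(\pi)\Big)_+ .
$$

A method is *$\varepsilon$-accurate* with $n$ episodes if its expected regret is at most $\varepsilon$ on every problem in $\mathcal M(S)$.

Tabular TD updates compute values in the *empirical model*, which draws $(r,s')$ from the outcomes observed at $(s,a)$. In this model an unseen pair ends the episode with reward 0. Our lower bounds do not depend on that convention. Hats denote quantities computed in the empirical model.

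### 3.2 Two Forms of Regularization

**Actor regularization.** An *actor rule* is any function $G$ that maps a vector of behavioral probabilities and a vector of Q-values to a distribution over actions. It may depend on $n,S,K$ and $\varepsilon$. The method returns the policy satisfying

$$
\pi(\cdot\mid s)=G\big(\beta(\cdot\mid s),\,\hat Q^\pi(s,\cdot)\big)\quad\text{for all }s. \tag{1}
$$

Backward induction shows that this policy exists and is unique. The definition includes maximizing $\mathbb E_\pi[Q]-\lambda\,\Omega(\pi,\beta)$ for any penalty $\Omega$. It also includes per-state constraints, advantage weighting, advantage filtering and best-of-$N$ sampling, whenever the critic evaluates the resulting policy.

**Critic regularization.** We use CQL with the squared loss. Let $V(s)=\mathbb E_{\pi(a\mid s)}[Q(s,a)]$, with $V=0$ at terminal states, and let $y(s,a)=\hat{\mathbb E}[r+V(s')\mid s,a]$ be the TD target. CQL returns an equilibrium of the actor and the critic. That is, at every state, with $y$ held fixed,

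$$
Q\in\arg\min_q\ \tfrac12\mathbb E_\beta[(q-y)^2]+\lambda\big(\mathbb E_\pi[q]-\mathbb E_\beta[q]\big),
\qquad
\pi\in\arg\max_p\ \mathbb E_p[Q]. \tag{2}
$$

An equilibrium is obtained by backward induction from

$$
w_\pi=\big(1+(y-V)/\lambda\big)_+,\qquad Q=\min\{V,\,y+\lambda\},
$$

where $V(s)$ is chosen so that $\mathbb E_\beta[w_\pi]=1$. This policy maximizes $\mathbb E_\pi[y]-\frac\lambda2\chi^2_\pi$. So CQL applies the $\chi^2$ actor rule to its targets. It differs from (1) only in that the targets include future penalties.

### 3.3 Can a better actor replace the regularized critic?

Let $n_{\rm all}$, $n_{\rm critic}$ and $n_{\rm actor}$ be the smallest numbers of episodes with which $\varepsilon$-accuracy is achieved by, respectively, some algorithm, CQL with some $\lambda$, and some actor rule. If backing up the penalty were unnecessary, $n_{\rm actor}$ would be comparable to $n_{\rm critic}$. The next section determines the order of the logarithm of each quantity.

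## 4 A Separation between Actor and Critic Regularization

We first establish what critic regularization achieves, and then turn to actor regularization. All proofs are in Appendix A.

Let $e(s,a)$ be the total variation distance between the true and empirical laws of $(r,s')$ at $(s,a)$. Our upper bounds depend on the data only through the error along behavioral episodes,

$$
\eta=\mathbb E_\beta\sum_h e(s_h,a_h).
$$

**Lemma 4.1.** *Suppose $\eta\le e^{-\Lambda}$, where $\Lambda>0$.*

*(a) Every policy satisfies $J(\pi)\ge\hat J(\pi)-2(\widehat{\mathrm{KL}}(\pi)+1)/\Lambda$.*

*(b) If $D(\pi^*)\le K$, there is a policy $\tilde\pi$ with $\hat D(\tilde\pi)\le K$ and $\hat J(\tilde\pi)\ge J(\pi^*)-2(K+1)/\Lambda$.*

*If $n\ge S^{20}$, the hypothesis holds for $\Lambda=\frac14\log n$ with probability at least $1-n^{-1/8}$.*

By part (a), the model overestimates a policy by at most a multiple of its total divergence, plus a small constant. A regularized critic can subtract this amount in advance.

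**Lemma 4.2.** *If $\eta\le e^{-\Lambda}$, CQL with $\lambda=2/\Lambda$ has regret at most $4(K+1)/\Lambda$.*

No algorithm improves on this by more than a constant factor.

**Lemma 4.3.** *Let $\varepsilon\le1/64$ and $S\ge K/\varepsilon$. Every $\varepsilon$-accurate algorithm uses $n>2^{\lfloor K/(16\varepsilon)\rfloor}$ episodes.*

The next result is the core of the paper.

**Theorem 4.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $S\ge(K/\varepsilon)^6$, then every actor rule that is $\varepsilon$-accurate with $n$ episodes has*

$$
\log n\ \ge\ c\,\frac{K^2}{\varepsilon^2}\log\frac1\varepsilon .
$$

*This holds even if accuracy is required only on problems with at most two actions per state and uniform $\beta$.*

*Proof sketch.* Show the rule two equally likely actions with Q-values $(\Delta,0)$, where $\Delta=16\varepsilon/K$. It must choose the first with probability at least $7/8$, or it loses too much on a problem that repeats this choice $K$ times. We then build a long corridor in which every state presents the same choice. Its rewards have mean zero under the rule's own action probabilities, and the episode ends if their running total leaves a fixed interval. The learned policy stays in the corridor for $L\approx\Delta^{-2}\log(1/\varepsilon)$ steps with probability at least $\sqrt\varepsilon$. The behavioral policy does so with probability at most $e^{-L/8}$. Beyond the corridor lies a reward that has been observed only a few times and is overestimated with constant probability. ∎

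This argument cannot be improved. Consider the rule that adds a behavioral cloning term to the $\chi^2$ penalty:

$$
G(\beta,Q)=\arg\max_p\ \mathbb E_p[Q]-\lambda\Big(\tfrac12\chi^2(p\,\|\,\beta)+\mathrm{KL}(\beta\,\|\,p)\Big). \tag{3}
$$

Under this rule, the policy can depart from $\beta$ only at states where its own Q-values have variance. Bounded returns limit the total variance in an episode.

**Theorem 4.5.** *If $\eta\le e^{-\Lambda}$ and $0<\lambda\le1$, rule (3) has regret at most*

$$
2\lambda K+\frac{2(K+1)}{\Lambda}+6e^{-\lambda^2\Lambda/4}.
$$

Together, these bounds give our main result.

**Theorem 4.6.** *Let $K\ge1$, $\varepsilon\le\varepsilon_0$ and $(K/\varepsilon)^6\le S\le e^{K/\varepsilon}$. Up to absolute constant factors,*

$$
\log n_{\rm all}\asymp\log n_{\rm critic}\asymp\frac K\varepsilon,
\qquad
\log n_{\rm actor}\asymp\frac{K^2}{\varepsilon^2}\log\frac1\varepsilon .
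$$

*In particular, $n_{\rm actor}\ge n_{\rm critic}^{\,c'\log n_{\rm critic}}$ for an absolute constant $c'>0$.*

**Limitations.** These are worst-case results about fixed points, with a known behavioral policy and unoptimized constants. They do not predict the size of the gap on any benchmark. In Theorem 4.4, the rule is chosen before the data are seen and is the same at every state. The hard problem depends on the rule, and its horizon has the same order as the bound on $\log n$. Methods whose critic evaluates a policy other than the one returned, such as one-step RL, are not of the form (1).

### 4.1 Extensions of the Analysis

We give four extensions, with proofs in Appendix B.

*First*, an unregularized critic suffices if policy iteration is stopped early. Eysenbach et al. (2023) picture the number of improvement steps and the critic penalty as two paths from behavioral cloning to unregularized RL. Both paths contain a point with the optimal rate. Starting from $\pi_0=\beta$, repeat the $\chi^2$-regularized one-step update

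$$
\pi_{j+1}(a\mid s)=\pi_j(a\mid s)\big(1+\alpha\hat A^{\pi_j}(s,a)\big).
$$

**Theorem 4.7.** *Suppose $\eta\le e^{-\Lambda}$ with $\Lambda\ge2$. If $m\ge\Lambda^2$ and $\alpha=\Lambda/(2m)$, then $\pi_m$ has regret at most $10(K+1)/\Lambda$.*

Thus $O(K^2/\varepsilon^2)$ improvement steps match CQL, whatever the horizon.

*Second*, the separation has a form that involves no sampling error.

**Corollary 4.8.** *Suppose the model is exact and $\varepsilon\le\varepsilon_0$. CQL with $\lambda=\varepsilon/K$ always has regret at most $\varepsilon$ and $\mathrm{KL}(\pi)\le2K/\varepsilon$. Every actor rule that always has regret at most $\varepsilon$ has $\mathrm{KL}(\pi)=\Omega(K^2/\varepsilon^2)$ on some problem.*

*Third*, Lemma 4.2 extends to approximate critics, with $\eta$ replaced by the expected total Bellman residual under $\beta$.

*Fourth*, for rules that depend on Q-values only through their differences, Theorem 4.4 holds with nonnegative rewards whose total is at most 1.

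## 5 Predictions about Prior Methods

Theorem 4.6 describes the best actor rule. Two standard rules do much worse. The KL rule, $\pi\propto\beta e^{Q/\lambda}$, underlies advantage-weighted actor-critic (Nair et al., 2020). The $\chi^2$ rule maximizes $\mathbb E_\pi[Q]-\frac\lambda2\chi^2_\pi$ and is what remains of CQL when the penalty is not backed up. For each rule, a single problem defeats all coefficients at once, so tuning in the true environment does not help.

**Theorem 5.1.** *Let $K\ge1$ and let $n$ be sufficiently large. For each of these two rules there is a problem with $O(\log n)$ states on which, with probability at least $2^{-17}$, the following holds simultaneously for all $\lambda>0$:*

*(a) the $\chi^2$ rule has regret at least $1/64$;*

*(b) the KL rule has regret at least $1/\big(64\log(2\log_2 n)\big)$.*

By Lemmas 4.1 and 4.2, CQL has expected regret $O(K/\log n)$ on the same problems. For constant $K$ and sufficiently small constant $\varepsilon$, CQL needs polynomially many episodes in $S$. The same actor with an unregularized critic needs $2^{\Omega(S)}$.

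## 6 Conclusion

Backing up a behavioral penalty has a statistical benefit that no fixed per-state actor regularizer reproduces. A regularized critic limits the sum of the penalties in an episode. An unregularized critic can at best limit a sum of squared advantages, and this squares the exponent in the sample complexity. Early stopping avoids the loss.

# Appendices

Appendix A proves the main results and Appendix B proves the extensions. We use the performance difference identity $J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_hA^\pi(s_h,a_h)$ (Kakade & Langford, 2002). We also use the fact that, at any state,

$$
\mathbb E_{\pi'}[w_\pi]=\mathbb E_\pi[w_{\pi'}]\le\max_a w_{\pi'}. \tag{4}
$$

Returns in the empirical model lie in $[-1,1]$, because every observed transition is possible in the true MDP.

## A Proofs

### A.1 Proof of Lemma 4.1

At each $(s,a)$, write the true and empirical outcome laws as $(1-e)C+eP'$ and $(1-e)C+e\hat P'$, where $e=e(s,a)$ and $C$ is a common distribution. Call a step *flagged* if it uses the second component. A policy can be run in both models so that the two episodes agree until the first flag. The probability $\varphi(\pi)$ of a flag is therefore the same in both models, and

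$$
|J(\pi)-\hat J(\pi)|\le2\varphi(\pi),\qquad\varphi(\beta)\le\eta. \tag{5}
$$

In either model, the likelihood ratio of $\pi$ to $\beta$ on episodes, including their flags, is $\prod_hw_\pi(s_h,a_h)$. By data processing, the KL divergence between these episode laws is at least $\varphi(\pi)\log(1/\varphi(\beta))-\log2$. Hence

$$
\varphi(\pi)\le\big(\min\{\mathrm{KL}(\pi),\widehat{\mathrm{KL}}(\pi)\}+1\big)/\Lambda. \tag{6}
$$

This proves (a).

For (b), follow $\pi^*$ in the empirical model until a flag occurs, and follow $\beta$ afterwards. By the coupling and (6), this strategy earns at least $J(\pi^*)-2(K+1)/\Lambda$. We make it Markov as in Derman & Strauch (1966). Let $g(s)$ be the probability that no flag has yet occurred, given that $s$ is reached, and put

$$
\tilde\pi(\cdot\mid s)=g(s)\pi^*(\cdot\mid s)+(1-g(s))\beta(\cdot\mid s).
$$

By forward induction, $\tilde\pi$ has the same state-action visitation probabilities as the strategy, and hence the same return. Also,

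$$
\max_aw_{\tilde\pi}(s,a)-1=g(s)\big(\max_aw_{\pi^*}(s,a)-1\big).
$$

The probability of reaching $s$ without a flag is at most the true probability that $\pi^*$ reaches $s$. Summing over states gives $\hat D(\tilde\pi)\le D(\pi^*)$.

For the last claim, suppose $\beta$ visits $(s,a)$ with probability $d>0$. The count of this pair is $N\sim\mathrm{Bin}(n,d)$, and given $N$ its outcomes are independent. Cauchy–Schwarz gives $\mathbb E[e(s,a)\mid N]\le\frac12\sqrt{S/N}$ for $N\ge1$. So $\mathbb E[e(s,a)\mid N]\le\sqrt{S/(N+1)}$ for all $N\ge0$. Since $\mathbb E[1/(N+1)]\le1/(nd)$, each pair contributes at most $\sqrt{S/n}$ to $\mathbb E\eta$. Thus $\mathbb E\eta\le S^{5/2}n^{-1/2}$, and Markov's inequality gives

$$
\Pr(\eta>n^{-1/4})\le S^{5/2}n^{-1/4}\le n^{-1/8}.\qquad∎
$$

### A.2 Proof of Lemma 4.2

The critic's first-order condition in (2) is $Q=y-\lambda(w_\pi-1)$. Averaging under $\pi$ gives $V=\mathbb E_\pi[y]-\lambda\chi^2_\pi$. Unrolling this recursion gives $V(s_1)\le\hat J(\pi)-\lambda\widehat{\mathrm{KL}}(\pi)$.

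The actor is greedy, so for any policy $\pi'$, inequality (4) gives

$$
V\ge\mathbb E_{\pi'}[Q]\ge\mathbb E_{\pi'}[y]-\lambda\big(\max_aw_{\pi'}-1\big).
$$

Unrolling under $\pi'$ and combining the two bounds,

$$
\hat J(\pi)-\lambda\widehat{\mathrm{KL}}(\pi)\ \ge\ \hat J(\pi')-\lambda\hat D(\pi'). \tag{7}
$$

Take $\lambda=2/\Lambda$ and $\pi'=\tilde\pi$. Lemma 4.1 gives

$$
J(\pi)\ge\hat J(\tilde\pi)-\lambda(K+1)\ge J(\pi^*)-2\lambda(K+1).\qquad∎
$$

### A.3 Ladders and the Proof of Lemma 4.3

In all our constructions, a nonterminal state has either one action or two actions, *up* and *down*. The policy $\beta$ is uniform.

A *ladder* with length $\ell$ and parameter $\rho$ has states $t_1,\dots,t_\ell$ and a *top* state $t_{\ell+1}$. It is entered only at $t_1$. At $t_i$ with $i\le\ell$, both actions pay 0. Up moves to $t_{i+1}$ and down ends the episode. The top has one action, which ends the episode and pays $+\frac14$ with probability $\rho$ and $-\frac14$ otherwise.

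**Proof of Lemma 4.3.** Let $q=16\varepsilon$ and $\ell_0=\lfloor K/q\rfloor$. The initial state has one action, which pays 0. It enters a ladder of length $\ell_0$ with probability $q$ and otherwise ends the episode. The policies "always up" and "always down" both have $D\le K$. So a policy that climbs from $t_1$ to the top with probability $z$ has regret $q(1-z)/4$ if $\rho=1$, and regret $qz/4$ if $\rho=0$.

If $n\le2^{\ell_0}$, the top appears in the data with probability at most $q\le\frac14$. Outside that event, the data have the same law for both values of $\rho$. The two expected regrets therefore sum to at least $\frac34\cdot\frac q4=3\varepsilon$, and one of them exceeds $\varepsilon$. ∎

Call a dataset *misleading* if it contains every state-action pair and every observed reward at the top is $+\frac14$.

**Lemma A.1.** *Suppose the expected number of visits to the top in the dataset is $\mu\in[2,4)$. Suppose also that, with probability at least $0.9$, all pairs outside the ladder are seen. Then the dataset is misleading with probability at least $\rho^8/2$.*

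*Proof.* Each action at $t_{\ell-i}$ has expected count $2^i\mu$. So some ladder pair is unseen with probability at most $2\sum_{i\ge0}e^{-2^{i+1}}<0.31$. The event $B$ that all pairs are seen thus has probability at least $\frac12$. The number $N$ of visits to the top then satisfies $\mathbb E[N\mid B]\le8$. Given the visited pairs, the rewards at the top are independent draws, because episodes end there. By Jensen's inequality, the required probability is $\Pr(B)\,\mathbb E[\rho^N\mid B]\ge\rho^8/2$. ∎

### A.4 Proof of Theorem 4.4

We need a lower bound on the probability that a random walk stays in an interval.

**Lemma A.2.** *Let $Y_0=0$, and let $(Y_h)$ have i.i.d. increments $\xi$ with $\mathbb E\xi=0$ and $|\xi|\le0.1$. Then*

$$
\Pr(|Y_h|<1\text{ for all }h\le L)\ge(1-8\,\mathbb E\xi^2)^L.
$$

*Proof.* The function $\psi(u)=\max\{1-u^2,0\}^2$ has a Lipschitz derivative. Its second derivative is $12u^2-4$ on $(-1,1)$ and 0 outside $[-1,1]$. So $\psi$ is convex on $[0.6,\infty)$ and on $(-\infty,-0.6]$.

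If $|u|\ge0.7$, Jensen's inequality gives $\mathbb E\psi(u+\xi)\ge\psi(u)$. If $|u|<0.7$, then $\psi(u)>\frac14$, and Taylor's theorem gives

$$
\mathbb E\psi(u+\xi)\ge\psi(u)-2\mathbb E\xi^2\ge(1-8\mathbb E\xi^2)\psi(u).
$$

Let $I_h$ indicate that the walk stays in $(-1,1)$ through time $h$. Since $\psi$ vanishes outside this interval,

$$
\mathbb E[\psi(Y_{h+1})I_{h+1}]=\mathbb E[\psi(Y_{h+1})I_h]\ge(1-8\mathbb E\xi^2)\,\mathbb E[\psi(Y_h)I_h].
$$

The claim follows from $\psi(0)=1$ and $\psi\le1$. ∎

Now let $G$ be $\varepsilon$-accurate with $n$ episodes. Put

$$
\Delta=\frac{16\varepsilon}{K},\qquad L=\Big\lfloor\frac{\log(1/\varepsilon)}{256\,\Delta^2}\Big\rfloor,\qquad\ell_0=\lfloor1/\Delta\rfloor .
$$

For a small enough absolute constant $\varepsilon_0$, we have

$$
\Delta\le\tfrac1{80},\qquad\max\{1/\Delta,1/\varepsilon\}\le L\le(K/\varepsilon)^{5/2},\qquad L^5\le2^{\ell_0}<n, \tag{8}
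$$

where the last inequality is Lemma 4.3. We suppose that $n\le e^{L/8}$ and derive a contradiction. This proves the theorem.

Let $x$ be the probability that $G$ assigns to down when $\beta$ is uniform and the Q-values of (up, down) are $(\Delta,0)$. A state with these Q-values has value $v=(1-x)\Delta$. We will repeatedly use the following observation.

> $(*)$ If up pays $x\Delta$, down pays $-v$, and both actions have continuation value $v$, then the Q-values are $(\Delta,0)$ and the state again has value $v$.

**Step 1: the rule acts on small advantages.** Consider $K$ states in a row, with the rewards in $(*)$. Both actions lead to the next state. At the last state, both actions end the episode and pay an additional $v$. Reward sums are bounded in absolute value by $(K+1)\Delta\le1$.

All pairs are seen with probability at least $1-2K2^{-n}\ge\frac12$. The model is then exact, and the learned policy earns $v$ by $(*)$. The policy "always up" has $D=K$ and earns $v+Kx\Delta=v+16\varepsilon x$. Accuracy therefore requires $8\varepsilon x\le\varepsilon$, that is,

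$$
x\le\tfrac18. \tag{9}
$$

**Step 2: the rule climbs short ladders.** Solve (1) in the exact ladder with length $\ell$ and $\rho=1$. Let $z_\ell$ be the resulting probability of climbing from $t_1$ to the top. The value of $t_1$ is then $z_\ell/4$.

Suppose $2^\ell\le L^3$, so that $\ell\le\ell_0$. Use the problem from the proof of Lemma 4.3 with this ladder. Each pair is visited with probability at least $16\varepsilon/L^3$ per episode. By (8), it is unseen with probability at most $e^{-16L}$. So all pairs are seen with probability at least $\frac12$, and the regret is then $4\varepsilon(1-z_\ell)$. Accuracy requires

$$
z_\ell\ge\tfrac12\qquad\text{whenever }2^\ell\le L^3. \tag{10}
$$

**Step 3: the hard problem.** Define $X(h,j)=\Delta\big(j-(1-x)h\big)$. This is the total reward from $j$ ups and $h-j$ downs under $(*)$. The problem has four parts.

- The *ladder* has $\rho=\frac12$ and a length $\ell$ chosen below. Its top has true mean reward 0.
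- The *corridor* consists of the states $(h,j)$ with $0\le j\le h<L$ and $|X(h,j)|<\frac18$. Up pays $x\Delta$ and leads to $(h+1,j+1)$. Down pays $-v$ and leads to $(h+1,j)$. There are two exceptions. If the new pair has $|X|\ge\frac18$, the episode ends with an additional reward $v$. Otherwise, if $h+1=L$, the move leads to $t_1$ with an additional reward $v-z_\ell/4$.
- At the *gate*, up pays $x\Delta$ and leads to $(0,0)$. Down pays 0 and ends the episode.
- The *initial state* has one action, which pays 0. It leads to each corridor state with probability $L/n$, to $t_1$ with probability $L/n$, and otherwise to the gate.

The probability $f$ of bypassing the gate satisfies $f\le L^3/n\le\varepsilon$.

To get from $(0,0)$ to $t_1$, an episode must take more than $(1-x)L-\frac1{8\Delta}\ge\frac34L$ ups. By Hoeffding's inequality, $\beta$ does so with probability at most $e^{-L/8}\le1/n$. Hence the expected number $M$ of visits to $t_1$ in the dataset satisfies $L\le M\le L^3+1$. This number does not depend on $\ell$. Choose $\ell$ so that $M2^{-\ell}\in[2,4)$. Then $2^\ell\le L^3$, so (10) applies.

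We check that the problem belongs to $\mathcal M(S)$. It has $O(L^2)$ states, which is at most $(K/\varepsilon)^6$ for small $\varepsilon_0$. Along any path, the ordinary corridor rewards sum to a difference of two values of $X$, which is at most $\frac14+\Delta$ in absolute value. The gate contributes at most $\Delta$. The additional reward and the top each contribute at most $\frac14$ in absolute value. So every path sum lies in $[-1,1]$.

**Step 4: the learned policy.** Each corridor or gate pair is unseen with probability at most $e^{-L/2}$. Since there are $O(L^2)$ such pairs, Lemma A.1 applies. The dataset is misleading with probability at least $2^{-9}$. Fix such a dataset.

Apart from the initial transition, where there is no decision to make, the empirical model equals the true problem with $\rho$ replaced by 1. So $t_1$ has estimated value $z_\ell/4$. Counting the additional rewards as part of the continuation, backward induction with $(*)$ shows that every corridor state has Q-values $(\Delta,0)$. So does the gate. The learned policy chooses down with probability $x$ at all these states.

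Under this policy, the increments of $8X$ are i.i.d. with mean zero. They have absolute value at most $8\Delta\le0.1$ and variance $64x(1-x)\Delta^2\le8\Delta^2$. By Lemma A.2, the policy gets from $(0,0)$ to $t_1$ with probability

$$
\sigma\ge(1-64\Delta^2)^L\ge e^{-128\Delta^2L}\ge\sqrt\varepsilon .
$$

**Step 5: the regret.** The estimated value of the gate is $v$. The only error in this estimate is the overestimate of $\frac14$ at the top. By (9) and (10), the learned policy's true value at the gate is

$$
v-\tfrac14(1-x)\,\sigma z_\ell\ \le\ 16\varepsilon-\tfrac1{10}\sqrt\varepsilon .
$$

The policy that chooses down at the gate and follows $\beta$ elsewhere has $D\le1$ and value 0 at the gate. For small $\varepsilon_0$, the regret is therefore at least

$$
(1-f)\big(\tfrac1{10}\sqrt\varepsilon-16\varepsilon\big)-2f\ \ge\ \tfrac1{20}\sqrt\varepsilon .
$$

The expected regret is at least $2^{-9}\sqrt\varepsilon/20$, which exceeds $\varepsilon$ for small $\varepsilon_0$. This contradicts accuracy. ∎

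### A.5 Proof of Theorem 4.5

The next lemma combines the law of total variance, as used by Azar et al. (2013), with Khasminskii's exponential moment argument.

**Lemma A.3.** *Let $\pi$ be any policy. Let $b(s,a)$ be either $\hat A^\pi(s,a)^2$ or $\operatorname{Var}_\pi[\hat Q^\pi(s,\cdot)]$. Then $\hat{\mathbb E}_\pi\exp\big(\frac14\sum_hb(s_h,a_h)\big)\le2$.*

*Proof.* Let $U(s)$ be the expected sum of $b$ starting from $s$. It is the same for both choices of $b$. The return minus $\hat V^\pi(s)$ is the sum of the martingale differences

$$
\hat A^\pi(s_h,a_h)\qquad\text{and}\qquad r_h+\hat V^\pi(s_{h+1})-\hat Q^\pi(s_h,a_h).
$$

These are orthogonal, so $U(s)$ is at most the variance of the return. In particular $U(s)\le1$.

We show by backward induction that the exponential moment starting from $s$ is at most $1+U(s)$. Since $0\le b\le4$, we have $e^{b/4}-1\le b/2$. Therefore

$$
e^{b/4}\big(1+U(s')\big)\le1+U(s')+b .
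$$

Averaging over $a$ and $s'$ completes the induction. ∎

Let $\pi$ solve (1) with rule (3), and abbreviate $w=w_\pi$ and $Q=\hat Q^\pi$. The KL term forces $w>0$. At each state, the first-order condition is

$$
Q=\nu+\lambda(w-1/w)
$$

for a constant $\nu$. Note that $\mathbb E_\pi[w]=1+\chi^2_\pi$ and $\mathbb E_\pi[1/w]=1$.

**Step 1: return in the model.** We have $\mathbb E_\pi[Q]=\nu+\lambda\chi^2_\pi\ge\nu$. Also $w-1/w\le2(w-1)$. Hence $\hat A^\pi\le2\lambda(w-1)$. By (4) and the performance difference identity,

$$
\hat J(\tilde\pi)-\hat J(\pi)\le2\lambda\hat D(\tilde\pi)\le2\lambda K. \tag{11}
$$

**Step 2: departures require variance.** At each state,

$$
\operatorname{Var}_\pi[Q]=\lambda^2\operatorname{Var}_\pi[w-1/w]\ge-2\lambda^2\operatorname{Cov}_\pi(w,1/w)=2\lambda^2\chi^2_\pi .
$$

Let $Z=\sum_h\chi^2_\pi(s_h)$. By Lemma A.3 and Markov's inequality, the event $Z>\Lambda/2$ has probability at most $2e^{-\lambda^2\Lambda/4}$ when $\pi$ is run in the model.

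**Step 3: change of measure.** Let $W=\prod_hw(s_h,a_h)$. Because $\beta w^2/(1+\chi^2_\pi)$ is a policy,

$$
\hat{\mathbb E}_\beta\Big[W^2\prod_h\big(1+\chi^2_\pi(s_h)\big)^{-1}\Big]=1 .
$$

It follows that $\hat{\mathbb E}_\beta[W^2\mathbf 1\{Z\le\Lambda/2\}]\le e^{\Lambda/2}$. By Cauchy–Schwarz, the probability under $\pi$ that a flag occurs and $Z\le\Lambda/2$ is at most $\sqrt{e^{\Lambda/2}\varphi(\beta)}\le e^{-\Lambda/4}$. With Step 2 and $\lambda\le1$, this gives $\varphi(\pi)\le3e^{-\lambda^2\Lambda/4}$.

The theorem follows from (5), (11) and Lemma 4.1(b). ∎

### A.6 Proof of Theorem 4.6

The lower bounds are Lemma 4.3 and Theorem 4.4. For the upper bounds, take $\Lambda=\frac14\log n$. If $\log n\ge20K/\varepsilon$, then $n\ge S^{20}$. The event $\eta>e^{-\Lambda}$ then adds at most $2n^{-1/8}\le\varepsilon/4$ to the expected regret.

For CQL, the bound in Lemma 4.2 is at most $\varepsilon/2$ once $\log n\ge64K/\varepsilon$. For rule (3), take $\lambda=\varepsilon/(8K)$ and $\Lambda\ge4\lambda^{-2}\log(24/\varepsilon)$. Each of the three terms in Theorem 4.5 is then at most $\varepsilon/4$. ∎

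### A.7 Proof of Theorem 5.1

The initial state has one action. With probability $\frac12$ it leads to a *choice state*, where up pays $\delta$, down pays 0, and the episode ends. Otherwise it enters a ladder with $\rho=\frac14$, whose length satisfies $n2^{-\ell-1}\in[2,4)$. By Lemma A.1, the dataset is misleading with probability at least $2^{-17}$. Fix such a dataset.

The true mean reward at the top is $-\frac18$. The policy that goes up at the choice state and down at $t_1$ has $D=1$. Suppose the learned policy goes down at the choice state with probability $x$ and climbs the ladder with probability $z$. Its regret is then $\delta x/2+z/16$.

*(a)* Take $\delta=\frac18$. When two Q-values differ by $g$, the $\chi^2$ rule chooses the better action with probability $\min\{1,\frac12+\frac g{4\lambda}\}$. If $\lambda>\frac18$, then $x>\frac14$. If $\lambda\le\frac18$, backward induction gives $z=1$. In both cases the regret is at least $1/64$.

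*(b)* Take $\delta=1/(8\log(2\ell))$. If $\lambda\ge\delta$, then $x\ge1/(1+e)>\frac14$. If $\lambda<\delta$, we show by backward induction that the policy goes down with probability at most $1/(2\ell)$ at each ladder state. Given this bound at all later states, going up reaches the top with probability at least $\frac12$. So the estimated gap is at least $\frac18$, and the probability of down is at most $e^{-1/(8\delta)}=1/(2\ell)$. Hence $z\ge\frac12$. In both cases the regret is at least $\delta/8$, and $\ell\le\log_2n$. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 4.7

Put $\lambda=2/\Lambda=1/(m\alpha)$ and $A_j=\hat A^{\pi_j}$. Since $\alpha\le\frac14$, we have $|\alpha A_j|\le\frac12$, so every $\pi_j$ is a policy with full support. The returns $\hat J(\pi_j)$ are nondecreasing, because $\mathbb E_{\pi_{j+1}}[A_j]=\alpha\mathbb E_{\pi_j}[A_j^2]\ge0$ at each state.

**Step 1.** From $\log(1+u)\le u$ and the performance difference identity,

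$$
\widehat{\mathrm{KL}}(\pi_m)=\sum_{j<m}\hat{\mathbb E}_{\pi_m}\sum_h\log(1+\alpha A_j)\le\alpha\sum_{j<m}\big(\hat J(\pi_m)-\hat J(\pi_j)\big).
$$

Equivalently, $\hat J(\pi_m)-\lambda\widehat{\mathrm{KL}}(\pi_m)\ge\frac1m\sum_{j<m}\hat J(\pi_j)$.

**Step 2.** Let $g_j=\hat J(\tilde\pi)-\hat J(\pi_j)$. Let $\Phi_j=\hat{\mathbb E}_{\tilde\pi}\sum_h\log(\tilde\pi/\pi_j)$, so that $\Phi_j\ge0$ and $\Phi_0\le K$. The Donsker–Varadhan inequality states that $\mathbb E_P[F]\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}[e^F]$. With Lemma A.3, it gives $\hat{\mathbb E}_{\tilde\pi}\sum_hA_j^2\le4(\Phi_j+1)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,

$$
\Phi_{j+1}+1\le(1+4\alpha^2)(\Phi_j+1)-\alpha g_j .
$$

Multiply by $\omega_j=(1+4\alpha^2)^{-(j+1)}$ and sum over $j<m$. This gives $\alpha\sum_j\omega_jg_j\le K+1$. We have $\omega_j\ge1/e$ because $4\alpha^2m\le1$. Both $\omega_j$ and $g_j$ are nonincreasing, so Chebyshev's sum inequality gives $\frac1m\sum_jg_j\le e\lambda(K+1)$.

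**Step 3.** By Lemma 4.1 and the first two steps, the regret is at most

$$
\lambda+e\lambda(K+1)+\lambda(K+1)\le10(K+1)/\Lambda.\qquad∎
$$

### B.2 Proof of Corollary 4.8

The claims about CQL follow from (7), with $\pi'=\pi^*$ for the regret and $\pi'=\beta$ for the divergence.

For an actor rule, Step 1 of Appendix A.4 gives $x\le\frac18$. Start at $(0,0)$ in a corridor of length $L=\lfloor1/(128\Delta^2)\rfloor$ with no ladder, in which every episode ends with the additional reward $v$. By $(*)$ and Lemma A.2, the episode lasts $L$ steps with probability at least $1/e$. At every state, the policy's KL divergence from the uniform distribution is at least $\frac78\log\frac74+\frac18\log\frac14>\frac14$. So $\mathrm{KL}(\pi)\ge L/(4e)=\Omega(K^2/\varepsilon^2)$. ∎

### B.3 Approximate Critics

Let $y$ be any function with values in $[-1,1]$, and let $(Q,\pi,V)$ solve (2) at each state with these targets. Then $V(s)$ lies between the smallest and largest target at $s$. Put $T(s,a)=\mathbb E[r+V(s')\mid s,a]$, computed in the true MDP, and suppose that

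$$
\mathbb E_\beta\sum_h|y-T|(s_h,a_h)\le e^{-\Lambda}.
$$

We claim that with $\lambda=5/\Lambda$, the regret is at most $10(K+1)/\Lambda$.

Define a model as follows. At $(s,a)$, with probability $\min\{1,|y-T|\}$, the step is flagged and the episode ends. The reward on that step is $T+\operatorname{sign}(y-T)$ if $|y-T|\le1$, and is $y$ otherwise. An unflagged step follows the true MDP. In this model, $y$ is exactly the TD target of $V$. Since $|T|\le2$, model returns lie in $[-4,4]$. Thus (5) and both parts of Lemma 4.1 hold with 5 in place of 2, and the proof of Lemma 4.2 gives the claim. ∎

### B.4 Nonnegative Rewards

Suppose $G$ is unchanged when a constant is added to all Q-values at a state. Modify the problems in Appendices A.3 and A.4 as follows.

- In the row of $K$ states, up pays $\Delta$ and down pays 0.
- In each ladder, add $\frac14$ to every reward that ends the episode.
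- Moves within the corridor pay 0. A move that ends the episode at position $X$ pays $X+v+\frac58$. A move into the ladder at position $X$ pays $X+v-z_\ell/4+\frac38$.
- At the gate, down pays $\frac58$.

All rewards are now nonnegative, and their total is at most $\frac78+2\Delta\le1$. In the true problems, and in the empirical models where all pairs are seen, the Q-values at each state change by a constant that does not depend on the action or the policy. The learned policies and regrets used in the proof are therefore unchanged. ∎
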